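# How many states and shots it takes to train a quantum linear model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum linear regression predicts an observable from a linear combination of the outcome frequencies of a fixed, uncalibrated measurement. Its training error has so far been computed for particular training rules, to leading order in the shot noise. Here we determine how many training states the best rule needs in the worst case, for every input dimension $d$, number of outcomes $m$, number of shots per state $N$, and small error $\varepsilon$. Our upper and lower bounds agree up to universal constants, apart from a factor of at most $\log d$ that can arise only when $m\gg d$ and $N\gg1$. At fixed $m$ and $\varepsilon$, single-shot training is impossible from labels alone. It takes $\Theta(d^{2/3})$ states if the states are known, and $\Theta(d^{1/2})$ if their ensemble is also known. With two shots per state, the number of states does not depend on $d$. A single shot per state, with a known ensemble, is an optimal use of the measurement budget exactly when $m\gtrsim\min\{d,\varepsilon d^2\}$. The optimal single-shot rule is online and never reconstructs the measurement.

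## I. Introduction

Quantum reservoir computers and quantum extreme learning machines leave the quantum device untouched and train only a linear readout of its measurement statistics [1,2]. In these quantum linear regression (QLR) models, the experimental cost of training is set by the number $n$ of training states and the number $N$ of shots spent on each.

Lo Monaco *et al.* [3] showed that least-squares training has an error floor of order $1/N^2$, however large $n$ is. Romancino *et al.* [4] removed this floor with Online Training (OT), which first estimates the measurement from known training states and then inverts it. To leading order, the error of OT is $V_{\rm OT}/(Nn)$, with $V_{\rm OT}$ of order $d^2$ for Haar-random states. This suggests that states and shots are interchangeable. However, the expansion assumes an informationally complete measurement, at least $d^2$ states, and a small reconstruction error. Other studies of the trade-off place the shot noise on the labels [5] or work from generalization upper bounds [6]. These results leave open what training costs when any rule is allowed, and whether one shot per state is as good as several.

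We answer both questions by determining the minimax sample complexity of QLR. We assume nothing about the completeness or conditioning of the measurement, and we allow any ensemble of states. The cost is governed by the number of informative *pairs* of shots. It can be far below the cost of detector tomography, and a second shot per state can reduce it exponentially in the number of qubits.

Several ideas have classical precedents. OT is two-stage least squares [4], and our rules are related to its jackknife corrections [7]. For one regressor, a threshold at the square root of the number of instruments is known [8]. Our multiple-shot loss extends the split-sample loss of Ref. [9]. The benefit of two samples per input is familiar from reinforcement learning [10] and streaming instrumental-variable regression [11]. The exponents $1/2$ and $2/3$ appear in estimating a residual variance [12] and in distribution testing [13], and we adapt the decoy argument of Ref. [13]. The scale $d/\varepsilon$ appears in the fat-shattering bound for quantum effects of Ref. [14]. Our contributions are the matching bounds for *finding* a readout, in all parameters at once, and efficient rules that attain them.

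Section II sets up the problem. Section III states the results, Sec. IV describes the optimal rules, and Sec. V concludes. The proofs of the theorems are in the Supplemental Material.

## II. Quantum linear regression

### A. Readout of an unknown device

*General setup* — The device is an unknown POVM $\{\mu_a\}_{a=1}^m$ on $\mathbb C^d$. On a state $\rho$ it returns $a$ with probability $p_a(\rho)=\langle\mu_a,\rho\rangle$, where $\langle A,B\rangle=\operatorname{Tr}(AB)$. A readout $w\in\mathbb R^m$ measures the effective observable $\mathcal O_w=\sum_aw_a\mu_a$.

A *task* consists of such a POVM, an ensemble $\mathcal P$ of states, and a target $\mathcal O=\mathcal O_{w^*}$ with unknown $w^*\in[-1,1]^m$. Put $\Delta_w=\mathcal O_w-\mathcal O$ and $r_w(\rho)=\langle\Delta_w,\rho\rangle$. The error is the infinite-test-statistics MSE of Refs. [3,4],

$$R(w)=\mathbb E_{\rho\sim\mathcal P}\,[r_w(\rho)^2].$$

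Training uses $n$ independent states $\rho_i\sim\mathcal P$, their labels $y_i=\langle\mathcal O,\rho_i\rangle$, and $N$ outcomes per state. It returns $\hat w\in[-1,1]^m$.

*Normalization* — Bounding the weights keeps the shot noise at inference bounded. For weights bounded by $B$, replace $\varepsilon$ by $\varepsilon/B^2$ throughout.

*State frames* — We regard Hermitian operators as vectors in $\mathbb R^{d^2}$, with Hilbert–Schmidt norm $\|\cdot\|$. The normalized population and empirical frames are

$$F=\mathbb E[\rho\rho^T],\qquad \hat F=\frac1n\sum_i\rho_i\rho_i^T.$$

Both have trace at most one. We have $R(w)=\langle\Delta_w,F\Delta_w\rangle$, and we write $\hat R(w)=\langle\Delta_w,\hat F\Delta_w\rangle$. For $w\in[-1,1]^m$, the bound $\|\Delta_w\|_{\rm op}\le2$ gives

$$|r_w(\rho)|\le2,\qquad\|\Delta_w\|^2\le4d.\tag{1}$$

The symbols $c,C,\lesssim,\gtrsim,\asymp$ refer to universal constants.

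### B. What the trainer knows

The methods compared in Ref. [4] suggest three levels of access.

- **Label access:** labels and outcomes only, as in pseudo-inverse training.
- **State access:** also the classical descriptions of the $\rho_i$, as in OT.
- **Prior access:** also the ensemble $\mathcal P$, as in state-prior OT.

For each level, let $n^*$ be the least $n$ for which some rule achieves $R(\hat w)\le\varepsilon$ with probability at least $2/3$ on every task. Our lower bounds hold even if the rule is also given $\mathcal O$.

## III. Sample complexity of training

### A. The general law

Define the effective dimension

$$K=d\,\min\{d,\,1/\varepsilon\}.$$

**Theorem 1.** *There is a universal $\varepsilon_0>0$ such that the following holds for all $d\ge2$, $m\ge4$, $N\ge1$ and $0<\varepsilon\le\varepsilon_0$. Let*

$$\nu=\frac{\min\{m,d\}}{\varepsilon}+\frac{m}{N\varepsilon}+n_{\rm pair},\tag{2}$$

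*with $n_{\rm pair}$ given by*

| Access | $N=1$ | $N\ge2$ |
|---|---|---|
| Label | $\infty$ | $\dfrac{m}{N^2\varepsilon^2}$ |
| State | $\dfrac{\sqrt{mK}}{\varepsilon}+\Big(\dfrac{mK^2}{\varepsilon^2}\Big)^{1/3}$ | $\min\Big\{\dfrac{m}{N^2\varepsilon^2},\dfrac{\sqrt{mK}}{N\varepsilon}\Big\}$ |
| Prior | $\dfrac{\sqrt{mK}}{\varepsilon}$ | $\min\Big\{\dfrac{m}{N^2\varepsilon^2},\dfrac{\sqrt{mK}}{N\varepsilon}\Big\}$ |

*Then*

$$\nu\ \lesssim\ n^*\ \lesssim\ \nu+\frac{\min\{m,\,d\log d\}}{\varepsilon}.\tag{3}$$

*The upper bounds are attained by rules that run in time polynomial in $n,N,m,d$.*

The extra term in Eq. (3) is $O(\nu)$ whenever $m\lesssim d$ or $N\lesssim1+m/(d\log d)$. In particular, $n^*\asymp\nu$ for $N=1$ and $N=2$.

*Meaning of the three terms* — The first term of Eq. (2) is needed even with exact probabilities. The second says that each of the $m$ weights costs $1/\varepsilon$ shots.

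The third arises because a wrong readout can have residuals of size $\sqrt\varepsilon$ whose signs vary unpredictably from state to state. Such an error is visible only in correlations between two shots that see the same residual, and each such pair carries information of order $\varepsilon^2$. There are about $nN(N-1)$ pairs within states, and effectively $(nN)^2/K$ across states. Together they must supply about $m$ bits. If the ensemble is unknown, uninformative repeated states can mask the pairs across states, which produces the cube-root term.

### B. Dependence on the input dimension

**Corollary 1 (one shot against two).** *Fix $m\ge4$ and $\varepsilon\le\varepsilon_0$, and let $d$ grow. With $N=1$, training is impossible with label access. It takes $\Theta(d^{2/3})$ states with state access and $\Theta(d^{1/2})$ states with prior access. With $N=2$, label access and $O(m/\varepsilon^2)$ states suffice for every $d$.*

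Thus an error floor is unavoidable for label-based rules at $N=1$, and avoidable at every $N\ge2$. The state prior, which serves in Ref. [4] to save computation, also gives a polynomial statistical advantage at $N=1$.

*Learning curve* — At fixed $m$, with prior access and $N=1$, the optimal error is of order $(d/n^2)^{1/3}$ for $\sqrt d\lesssim n\lesssim d^2$, and of order $d/n$ afterwards. Learning therefore starts long before the training states span the operator space. The $n^{-2/3}$ regime comes from noncommutativity: for commuting states $\operatorname{rank}F\le d$, and the prior-access upper bound holds with $K=d$.

*Haar-random states* — At high precision, the Haar ensemble is already a worst case.

**Theorem 2.** *Fix $\mathcal P$ to be the Haar ensemble of pure states, known to the trainer. For $d\ge2$, $m\ge4$, $N=1$ and $\varepsilon\le c/d$,*

$$n^*\asymp\frac{m+d\sqrt m}{\varepsilon}.$$

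At $m\asymp d^2$, this is the order $d^2/\varepsilon$ predicted by the expansion of OT. For $m\ll d^2$, it is smaller by a factor $d/\sqrt m$.

### C. How to split the measurement budget

**Corollary 2.** *With state or prior access, the least total number of shots is*

$$\min_N\,Nn^*\asymp\frac m\varepsilon+\min\Big\{\frac{\sqrt{mK}}{\varepsilon},\frac{m}{\varepsilon^{3/2}}\Big\}.$$

*With prior access, $N=1$ attains this order if and only if $m\gtrsim\min\{d,\varepsilon d^2\}$. Otherwise $N=\lceil\varepsilon^{-1/2}\rceil$ attains it, using labels alone.*

*Proof.* For the upper bound, take $N=2$ or $N=\lceil\varepsilon^{-1/2}\rceil$ in Theorem 1. Conversely, every successful pair $(n,N)$ satisfies

$$nN\gtrsim\frac m\varepsilon,\qquad nN\gtrsim\frac{\sqrt{m\min\{n,K\}}}{\varepsilon},\qquad n\gtrsim\frac{\min\{m,d\}}\varepsilon\ge\min\Big\{\frac m\varepsilon,K\Big\}.$$

This gives the lower bound. The single-shot cost matches it exactly when $K\lesssim m/\varepsilon$. ∎

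## IV. Optimal training rules

### A. Single-shot training

*Accumulating residuals* — OT stores an estimate of each of the $m$ effects. The following rule stores one operator, the sum of past states weighted by their observed residuals. It uses this operator to predict the residual of the next state, and corrects the weight of the next outcome accordingly. The noise of a shot never multiplies itself in the update, so the attenuation bias of least squares does not arise.

**Algorithm 1.** Fix a positive definite operator $A$ on $\mathbb R^{d^2}$. Start from $w_1=0$, $S_0=0$ and $G_1=\dots=G_m=0$. For each record $(\rho_t,y_t,a_t)$, $t=1,\dots,n$:

1. Set $x_t=A^{1/2}\rho_t$ and $f_t=\langle S_{t-1},x_t\rangle$.
2. Set $S_t=S_{t-1}+(w_{t,a_t}-y_t)\,x_t$.
3. Add $f_t^2$ to $G_{a_t}$.
4. Obtain $w_{t+1}$ from $w_t$ by subtracting $f_t/\sqrt{G_{a_t}}$ from coordinate $a_t$ and clipping it to $[-1,1]$, with $0/0=0$.

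Return $\hat w=n^{-1}\sum_{t\le n}w_t$.

The weight update is AdaGrad [15], and the auxiliary sum resembles that of gradient temporal-difference learning [16].

*Choice of $A$* — With prior access, take $A=(F+\varepsilon/d)^{-1}$. With state access, take $A=(\hat F+\lambda)^{-1}$, where $\lambda=\max\{\varepsilon/d,1/n\}$ and $\hat F$ is built from a separate set of $n$ states.

*Computational cost* — Apart from storing and applying $A^{1/2}$, the memory and the time per record are $O(d^2+m)$. For Haar states $A^{1/2}$ is explicit, so this is the whole cost. State-prior OT stores $O(md^2)$ numbers.

### B. Multiple-shot training

Take two disjoint groups of $\lfloor N/2\rfloor$ shots for each state. Let $\hat P',\hat P''\in\mathbb R^{n\times m}$ be their frequency matrices, with one row per state.

Choose a rank-$k$ orthogonal projector $W$ on $\mathbb R^n$ as follows. With label access, $W=I$ and $k=n$. With state or prior access, $W$ projects onto the top $k=\min\{n,d^2,\lceil16d/\varepsilon\rceil\}$ eigenvectors of the Gram matrix $(\langle\rho_i,\rho_j\rangle)_{ij}$.

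The loss $(\hat P'w-y)^TW(\hat P''w-y)$ has no shot-noise bias, but it need not be convex. We therefore minimize

$$Q(X)=\operatorname{Tr}\big[(\hat P'X-ye_1^T)^TW(\hat P''X-ye_1^T)\big]\tag{4}$$

over $X\in\mathbb R^{m\times(m+1)}$ with rows of norm at most one, and return $\hat w=Xe_1$. This is a semidefinite program in the Gram matrix of $e_1$ and the rows of $X$. As in Ref. [17], Grothendieck's inequality shows that the relaxation loses only a constant.

## V. Conclusions

We have determined the worst-case cost of training a QLR model at each level of knowledge about the training states. Training does not require detector tomography. States and shots are interchangeable only in part of the parameter space, and the gap between one and two shots per state can be exponential in the number of qubits.

The logarithm in Eq. (3) remains open. Our results concern worst-case tasks with exact labels and equal numbers of shots, so they do not determine the best asymptotic constant for one fixed device. Temporal reservoirs are a natural next case, since a second shot there requires replaying the input history.

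---

# Supplemental Material

## Appendix A: Concentration of the state frame

This appendix compares the empirical and population errors. Both training rules use the result.

**Lemma A1.** *With probability at least $0.9$, both of the following hold.*

*(a) For all $w\in[-1,1]^m$, $R(w)\le2\hat R(w)+Cm/n$ and $\hat R(w)\le2R(w)+Cm/n$.*

*(b) $F\preceq2\hat F+C(\log d)/n$.*

*By Eq. (1), it then follows that $R(w)\le2\hat R(w)+C\min\{m,d\log d\}/n$.*

*Proof.* (a) We use offset symmetrization [18]. Let $r_i,r_i'$ be the residuals of $w$ on the sample and on an independent copy, and let $\sigma_i$ be independent uniform signs. By Jensen's inequality, both $n\,\mathbb E\sup_w(R-2\hat R)$ and $n\,\mathbb E\sup_w(\hat R-2R)$ are at most

$$\begin{aligned}\mathbb E\sup_w\sum_i\Big[\tfrac32(r_i'^2-r_i^2)-\tfrac12(r_i'^2+r_i^2)\Big]&\le\mathbb E\sup_w\sum_i(3\sigma_ir_i^2-r_i^2)\\&\le\mathbb E\sup_w\sum_i(12\sigma_ir_i-r_i^2)\le36m.\end{aligned}$$

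The first step swaps $r_i$ and $r_i'$ at random. The second is the contraction principle, which allows an additive term independent of the signs [19], applied to the $4$-Lipschitz function $z^2$ on $[-2,2]$. The last holds because $(r_i)_i$ lies in a subspace of dimension at most $m$. Both suprema are nonnegative, so Markov's inequality applies.

(b) The matrix Chernoff bound [20] states that the average of $n$ independent $D\times D$ matrices with $0\preceq X_i\preceq L$ and $\mathbb EX_i=I$ is $\succeq I/2$, except with probability $De^{-n/8L}$. Apply it to

$$X_i=(F+b)^{-1/2}(\rho_i\rho_i^T+b)(F+b)^{-1/2},\qquad b=C(\log d)/n,$$

with $L=1+1/b$. If $b>1$, the claim already follows from $F\preceq I$. ∎

## Appendix B: Error of single-shot training

We first analyze Algorithm 1 for a fixed $A$. We then treat prior access and state access in turn.

### 1. The online bound

For $\rho\sim\mathcal P$, let

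$$x=A^{1/2}\rho,\qquad\Sigma=\mathbb E[xx^T],\qquad g(w)=\mathbb E[r_w(\rho)x]=A^{1/2}F\Delta_w.$$

Write $\psi_T(z)=\min\{z^2,T|z|\}$.

**Proposition B1.** *Suppose that $s\ge1$, $\operatorname{Tr}\Sigma^2\le\Phi$, and*

$$\mathbb E\,\psi_T(\langle u,x\rangle)\le s\|u\|^2+(\Phi/n)^{1/4}T^{1/2}\|u\|^{3/2}\tag{B1}$$

*for all $u$ and all $T>0$. This condition holds in particular if $\Sigma\preceq s$. Then*

$$\mathbb E\|g(\hat w)\|^2\lesssim\frac{ms+\sqrt{m\Phi}}{n}.$$

*Proof.* Clipping does not increase the distance to $w_a^*$. So at a step with $a_t=a$ and current value $G_a>0$,

$$f_t(w_{t,a}-w_a^*)\le\frac{\sqrt{G_a}}2\big[(w_{t,a}-w_a^*)^2-(w_{t+1,a}-w_a^*)^2\big]+\frac{f_t^2}{2\sqrt{G_a}}.$$

Summing over such steps gives at most $3\sqrt{G_a}$, with $G_a$ now at its final value. Separating the terms with $|f_t|\le T$ from the rest shows that $\sqrt{G_a}\le T+T^{-1}\sum_{t:a_t=a}\psi_T(f_t)$. Hence, for all $k\le n$ and $T>0$,

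$$\sum_{t\le k}f_t(w_{t,a_t}-w^*_{a_t})\le3mT+\frac3T\sum_{t\le n}\psi_T(f_t).\tag{B2}$$

Given the past, the $t$-th term on the left has mean $\langle S_{t-1},g(w_t)\rangle$.

All vectors $g(w)$ lie in one fixed subspace of dimension at most $m$. Let $\Pi$ project onto it, and write $U_t=\Pi S_t$ and $V_t=S_t-U_t$. The increment of $S_t$ is $x_t$ times a number of modulus at most $2$, and its conditional mean is $g(w_t)$. This has two consequences.

First, $V_t$ is a martingale. Since $x_t$ is independent of the past,

$$\mathbb E\langle V_{t-1},x_t\rangle^2\le4n\operatorname{Tr}(\Pi^\perp\Sigma\Pi^\perp\Sigma)\le4n\Phi.\tag{B3}$$

Second, expanding $\|U_k\|^2$ and using $\operatorname{Tr}(\Pi\Sigma)\le\sqrt{m\Phi}$ gives

$$\mathbb E\|U_k\|^2\le2\sum_{t\le k}\mathbb E\langle S_{t-1},g(w_t)\rangle+4n\sqrt{m\Phi}.\tag{B4}$$

Let $M=\max_{k\le n}\mathbb E\|U_k\|^2$, which is finite. We split $f_t=\langle U_{t-1},x_t\rangle+\langle V_{t-1},x_t\rangle$ and use $\psi_T(a+b)\le4\psi_T(a)+4b^2$. Equations (B1)–(B4) and Jensen's inequality, with $T=n\tau$, give

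$$M\le6mn\tau+\frac{24s}{\tau}M+24\Big(\frac{n\Phi}{\tau^2}\Big)^{1/4}M^{3/4}+\frac{96n\Phi}\tau+4n\sqrt{m\Phi}.$$

Choose $\tau=48s+\sqrt{\Phi/m}$ and put $Z=n(ms+\sqrt{m\Phi})$. Then $M/2\le CZ+24Z^{1/4}M^{3/4}$, so $M\lesssim Z$.

Finally, $g$ is affine, so $ng(\hat w)=\sum_tg(w_t)$. This sum differs from $U_n$ by a martingale with second moment at most $4n\sqrt{m\Phi}$. Therefore $n^2\,\mathbb E\|g(\hat w)\|^2\lesssim Z$. ∎

To pass from $g$ to the error, note that $R(w)=\langle A^{-1/2}\Delta_w,g(w)\rangle$. Hence

$$R(w)^2\le\|g(w)\|^2\,\langle\Delta_w,A^{-1}\Delta_w\rangle.\tag{B5}$$

### 2. Prior access

Here $\Sigma=F(F+\varepsilon/d)^{-1}\preceq I$, and

$$\operatorname{Tr}\Sigma^2\le\operatorname{Tr}\Sigma\le\min\{\operatorname{rank}F,\,d/\varepsilon\}\le K.$$

Proposition B1 gives $\mathbb E\|g(\hat w)\|^2\lesssim(m+\sqrt{mK})/n$. By Eqs. (1) and (B5), $R^2\le\|g\|^2(R+4\varepsilon)$, so $R>\varepsilon$ forces $\|g\|^2>\varepsilon/5$. By Markov's inequality, $n\ge C(m+\sqrt{mK})/\varepsilon$ suffices. This also proves the upper bound of Theorem 2.

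### 3. State access

Now $A=(\hat F+\lambda)^{-1}$ is random, with $\lambda=\max\{\varepsilon/d,1/n\}$. Put $\kappa=(n\lambda)^{-1/2}\le1$.

**Lemma B2.** *With probability at least $0.9$ over the states that define $\hat F$,*

$$\operatorname{Tr}\Sigma^2\lesssim\min\{d^2,1/\lambda\},\qquad\mathbb E\,\psi_T(\langle u,x\rangle)\lesssim\|u\|^2+\kappa^{3/2}T^{1/2}\|u\|^{3/2}$$

*for all $u$ and all $T>0$.*

*Proof of the first bound.* Add two fresh states $\rho_{n+1},\rho_{n+2}$, and let $X$ have all $n+2$ states as columns. The matrix $\Lambda=X^T(n\lambda+XX^T)^{-1}X$ satisfies

$$\operatorname{Tr}\Lambda^2\le\operatorname{Tr}\Lambda\le\min\{d^2,3/\lambda\}.$$

By the Woodbury identity, its last $2\times2$ block is $I-(I+\Gamma)^{-1}$, where $\Gamma_{ij}=\langle\rho_{n+i},A\rho_{n+j}\rangle/n$. The off-diagonal entry is $\Gamma_{12}/\det(I+\Gamma)$, and $\det(I+\Gamma)\le4$ because $\Gamma_{ii}\le1$. Exchangeability gives

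$$\mathbb E\operatorname{Tr}\Sigma^2=n^2\,\mathbb E\Gamma_{12}^2\le16n^2\,\mathbb E\Lambda_{n+1,n+2}^2\le16\,\mathbb E\operatorname{Tr}\Lambda^2.$$

Markov's inequality yields the bound with probability $0.95$.

*Proof of the second bound.* By scaling, take $\|u\|=1$. Put $v=A^{1/2}u$ and $f(\rho)=\langle v,\rho\rangle$. Then $f^2$ has empirical mean at most one, and $\|v\|\le\lambda^{-1/2}$.

We use Catoni's PAC-Bayes inequality [21]. For a $\{0,1\}$-valued loss and a fixed prior $\pi$, with probability $1-\delta$ every posterior $q$ satisfies

$$(1-e^{-1})\,\mathbb E_q[\text{true loss}]\le\mathbb E_q[\text{empirical loss}]+\frac{\mathrm{KL}(q\|\pi)+\ln(1/\delta)}n.$$

Following the margin argument of Ref. [22], apply it for each $\tau\in\{1,2,4,\dots\}$ with $\tau\le\lambda^{-1/2}$. Use the loss $\mathbf 1\{|\langle v',\rho\rangle|>2\tau\}$ and

$$\pi=\mathcal N(0,\sigma^2I),\qquad q=\mathcal N(v,\sigma^2I),\qquad\sigma^2=\tau^{3/2}\kappa^{1/2},\qquad\delta=\tau\sqrt\lambda/50.$$

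The failure probabilities sum to at most $0.04$. Both $\mathrm{KL}/n$ and $\ln(1/\delta)/n$ are $O((\kappa/\tau)^{3/2})$. For $v'\sim q$ and any state $\rho$, the sixth Gaussian moment gives $\Pr(|\langle v'-v,\rho\rangle|>\tau)\le15(\kappa/\tau)^{3/2}$. Hence

$$\Pr(|f|>3\tau)\lesssim\widehat{\Pr}(|f|>\tau)+(\kappa/\tau)^{3/2},$$

where $\widehat{\Pr}$ is the empirical distribution. For $\tau>\lambda^{-1/2}$ the left side vanishes. Summing over dyadic $\tau$,

$$\mathbb E\psi_T(f)\lesssim1+\sum_\tau\tau^2\,\widehat{\Pr}(|f|>\tau)+\kappa^{3/2}\sum_\tau\min\{\tau^{1/2},T\tau^{-1/2}\}\lesssim1+\kappa^{3/2}T^{1/2}.\qquad∎$$

*Completion of the upper bound* — Let $n\ge C\nu$, and condition on the events of Lemmas A1 and B2. We claim that

$$\mathbb E\|g(\hat w)\|^2\lesssim\frac{m+\sqrt{m\min\{d^2,1/\lambda\}}}{n}.\tag{B6}$$

If $\varepsilon\ge1/d$, then $1/\lambda\le d^2$. Apply Proposition B1 with $s=O(1)$ and $\Phi=O(1/\lambda)$, noting that $\kappa^{3/2}\le(n\lambda)^{-1/4}$.

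If $\varepsilon<1/d$, then $n\ge d\sqrt m/\varepsilon$, so $\lambda=\varepsilon/d$ and $n\lambda\ge\sqrt m$. Lemma A1(b) gives $\Sigma\preceq s$ with $s=2+C(\log d)/\sqrt m$. Since $ms\lesssim m+d\sqrt m$, Proposition B1 with $\Phi=O(d^2)$ again gives Eq. (B6).

By Lemma A1(a), Eq. (1), and $n\ge Cm/\varepsilon$, we have $\langle\Delta_w,A^{-1}\Delta_w\rangle\le2R(w)+5\lambda d$. So by Eq. (B5), $R>\varepsilon$ forces

$$\|g\|^2\ge\frac{\varepsilon^2}{7\lambda d}.$$

If $\lambda=\varepsilon/d$, this event has probability at most $0.1$ once $n\ge C(m+\sqrt{mK})/\varepsilon$. If $\lambda=1/n$, the right side of Eq. (B6) is $O(\sqrt{m/n})$, and $n^3\ge Cmd^2/\varepsilon^4$ suffices. This second case occurs only for $\varepsilon\ge1/d$, where the condition reads $n^3\ge CmK^2/\varepsilon^2$. The rule uses $2n$ states and fails with probability at most $0.3$.

## Appendix C: Error of multiple-shot training

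Here we bound the error of the minimizer of Eq. (4), first on the training states and then on the ensemble.

Condition on the states. Let $P\in\mathbb R^{n\times m}$ be the exact probability matrix, so that $y=Pw^*$. Put $E'=\hat P'-P$ and $E''=\hat P''-P$. Let $\Pi$ project onto the range of $WP$, which has dimension at most $m$, and set

$$\delta=(m+\sqrt{mk})/N.$$

*Uniform control of the noise* — For $u,v\in\{\pm1\}^m$, the $2n$ entries of $E'u$ and $E''v$ are independent and centered, with sub-Gaussian norm $O(N^{-1/2})$. For such a vector $\xi$, the Hanson–Wright inequality [23] gives

$$|\xi^TB\xi-\mathbb E\,\xi^TB\xi|\lesssim(\|B\|_F\sqrt t+\|B\|_{\rm op}\,t)/N$$

except with probability $2e^{-t}$. Take $t=Cm$ and a union bound. With probability $0.9$, all sign vectors $u,v$ satisfy

$$\|\Pi E'u\|^2+\|\Pi E''v\|^2+|u^TE'^TWE''v|\lesssim\delta.$$

By Cauchy–Schwarz, each of the matrices $B=E'^T\Pi E'$, $E''^T\Pi E''$ and $E'^TWE''$ therefore has $\max_{u,v}|u^TBv|\lesssim\delta$.

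Grothendieck's inequality [23] states that this maximum grows by a factor of at most $2$ when the signs are replaced by vectors of norm at most one. Thus every feasible $X$ satisfies

$$\|\Pi E'X\|_F^2+\|\Pi E''X\|_F^2+|\operatorname{Tr}(X^TE'^TWE''X)|\lesssim\delta.$$

*Error on the training states* — Let $D=WP(X-w^*e_1^T)$, so that $D=\Pi D=WD$. Then

$$Q(X)=\|D\|_F^2+\operatorname{Tr}[D^T\Pi(E'+E'')X]+\operatorname{Tr}(X^TE'^TWE''X)\ge\tfrac12\|D\|_F^2-C\delta.$$

The feasible point $w^*e_1^T$ has $D=0$ and $Q\le C\delta$. Hence the minimizer satisfies $\|WP(\hat w-w^*)\|^2\lesssim\delta$.

The vector $P(\hat w-w^*)$ has entries $\langle\rho_i,\Delta_{\hat w}\rangle$. Its component outside the range of $W$ has squared norm at most $\gamma_{k+1}\|\Delta_{\hat w}\|^2$, where $\gamma_{k+1}$ is the next eigenvalue of the Gram matrix. This component vanishes if $k\ge\min\{n,d^2\}$. Otherwise $\gamma_{k+1}\le n/k\le n\varepsilon/(16d)$. By Eq. (1), $\hat R(\hat w)\le\varepsilon/4+C\delta/n$ in both cases.

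*Error on the ensemble* — Lemma A1 now gives, with probability at least $0.8$,

$$R(\hat w)\le\frac\varepsilon2+C\,\frac{m+\sqrt{mk}}{nN}+C\,\frac{\min\{m,d\log d\}}n.$$

Substituting $k=n$ or $k\lesssim\min\{n,K\}$ proves the upper bounds of Theorem 1 for $N\ge2$.

## Appendix D: Lower bounds

We first construct devices for which any good readout reveals many hidden signs. We then bound the information that the data carry about these signs at each level of access.

### 1. States with freely assignable expectation values

**Lemma D1.** *There is $c_0\in(0,1)$ with the following property. For $d\ge2$ and $0<\eta\le c_0$, there exist an observable $Y$ with $\|Y\|_{\rm op}=1$, two "anchor" states $\phi^\pm$, and $J\ge c_0d\min\{d,1/\eta\}$ pairs of states $\psi_e^\pm$, such that*

$$\langle Y,\phi^\pm\rangle=\pm1,\qquad\langle Y,\psi_e^\pm\rangle=0.$$

*Moreover, for every $s\in[-1,1]^J$ there is an observable $H$ with*

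$$\|H\|_{\rm op}\le1,\qquad\langle H,\phi^\pm\rangle=0,\qquad\langle H,\psi^\pm_e\rangle=\pm s_e\sqrt\eta.$$

*Proof.* For a universal $C_0\ge1$, the set $\mathcal B_k$ of $k\times k$ sign matrices with norm at most $C_0\sqrt k$ contains more than half of all sign matrices [23].

Sauer's lemma [24] states that a family of sign patterns on $L$ coordinates, whose largest shattered set has size $v$, has at most $\sum_{i\le v}\binom Li$ members. Since $\sum_{i<L/2}\binom Li\le2^{L-1}$, there is a set $\mathcal E$ of at least $k^2/2$ entries on which $\mathcal B_k$ realizes every sign pattern. Its convex hull then realizes every point of $[-1,1]^{\mathcal E}$, with the same norm bound.

Take $k=\min\{\lfloor d/2\rfloor,\lfloor1/(C_0^2\eta)\rfloor\}$ and $b=\lfloor d/2k\rfloor$. Embed $\mathbb C^2\otimes\mathbb C^k\otimes\mathbb C^b$ in $\mathbb C^d$, and extend operators by zero. Let $Y$ be the Pauli operator $Z$ on the first factor, and let the anchors be $|0,1,1\rangle$ and $|1,1,1\rangle$. The pairs are

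$$(|0,i,l\rangle\pm|1,j,l\rangle)/\sqrt2,\qquad(i,j)\in\mathcal E,\ l\le b.$$

There are at least $bk^2/2\ge dk/8$ of them. Finally, set

$$H=\sqrt\eta\,\bigoplus_{l\le b}\begin{pmatrix}0&B_l\\B_l^T&0\end{pmatrix},$$

where $B_l\in\operatorname{conv}\mathcal B_k$ has the prescribed entries on $\mathcal E$. ∎

### 2. A device that hides signs

Let $m'=\lfloor m/2\rfloor-1\ge m/5$. Given $\theta\in\{\pm1\}^{m'}$ and observables $Y,H$ of operator norm at most one, define

$$\mu_{0,\pm}=\frac14\Big(I\pm\frac{Y+H}2\Big),\qquad\mu_{j,\pm}=\frac{I\pm\theta_jH}{4m'}\quad(1\le j\le m').\tag{D1}$$

Any remaining effect is zero. This is a POVM, and the target $\mathcal O=Y/4$ is realized by $w^*_{0,\pm}=\pm1$ and $w^*_{j,\pm}=\mp\theta_j/2$. The target does not depend on $\theta$ or $H$.

Write $z=\langle Y,\rho\rangle$ and $h=\langle H,\rho\rangle$. Call $(\mathcal P,H)$ *regular* if $1,z,h$ are orthogonal in $L^2(\mathcal P)$ and $\mathbb Ez^2,\mathbb Eh^2\ge128\varepsilon$.

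**Lemma D2.** *Let $\theta$ be uniform and independent of a possibly random $(\mathcal P,H)$. Suppose that, with probability at least $3/5$, the pair is regular and $R(\hat w)\le\varepsilon$. Then the mutual information $\mathcal I$ between $\theta$ and the data satisfies $\mathcal I\gtrsim m$.*

*Proof.* Put $v_j=(\hat w_{j,+}-\hat w_{j,-})/2$ and $\beta=\frac1{m'}\sum_{j\ge1}\theta_jv_j$. The residual is

$$r_{\hat w}=\text{const}+(v_0-1)\,z/4+(v_0+2\beta)\,h/4.$$

For a regular pair,

$$R(\hat w)\ge8\varepsilon\big[(v_0-1)^2+(v_0+2\beta)^2\big]\ge4\varepsilon(1+2\beta)^2.$$

So $\beta\le-1/4$ with probability at least $3/5$. If $\hat w$ were independent of $\theta$, symmetry and Hoeffding's inequality would bound this probability by $q=\min\{1/2,e^{-m'/32}\}$. By data processing, $\mathcal I$ is at least the binary relative entropy $\mathrm{kl}(3/5\|q)\gtrsim m'$. ∎

To bound $\mathcal I$ from above, we use $\mathcal I\le\mathbb E_\theta\mathrm{KL}(\mathbb P_\theta\|\mathbb Q)$. Here $\mathbb P_\theta$ is the law of the data given $\theta$. The reference law $\mathbb Q$ has the same distribution of states, but draws outcomes from Eq. (D1) with $H=0$, which does not depend on $\theta$.

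### 3. Counting pairs of shots

Apply Lemma D1 with $\eta=256\varepsilon$, so that $J\gtrsim K$. Let the $s_e$ be independent uniform signs. Let $\mathcal P$ spread half of its mass uniformly over the anchors and half uniformly over the states $\psi_e^\pm$. Then $(\mathcal P,H)$ is regular, and $\mathcal P$ is fixed, so it can be given to the trainer.

Outcomes on anchors have the same law under $\mathbb P_\theta$ and $\mathbb Q$. On $\psi_e^\sigma$, the likelihood ratio of one outcome is $1+\sigma s_e\sqrt\eta\,\chi(a)$, where $\chi(0,\pm)=\pm1/2$ and $\chi(j,\pm)=\pm\theta_j$. Under $\mathbb Q$, $\chi$ has mean zero and second moment $5/8$.

Consider $M$ shots that share the hidden sign $s_e$, and let $L$ be their likelihood ratio averaged over that sign. Then

$$\mathbb E_{\mathbb Q}L^2=\frac{(1+\frac58\eta)^M+(1-\frac58\eta)^M}2\le\sum_{j\ge0}\binom M{2j}\eta^{2j}.\tag{D2}$$

The sum is at most $e^{M\eta}$. It is also at most $\exp[\binom M2\eta^2]$, because $\binom M{2j}\le\binom M2^j/j!$. The relative entropy of the group is at most $\ln\mathbb E_{\mathbb Q}L^2$, hence at most $\min\{M\eta,\binom M2\eta^2\}$.

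Given $\theta$ and the states, groups with different $e$ are independent. They contain at most $nN$ shots in total. The expected number of pairs of shots in a common group is at most $n\binom N2+\binom n2N^2/J$. Therefore

$$\mathcal I\lesssim\min\Big\{nN\varepsilon,\ \varepsilon^2\Big(nN(N-1)+\frac{n^2N^2}K\Big)\Big\}.$$

By Lemma D2, this proves $n^*\gtrsim m/(N\varepsilon)$ and the prior-access row of the table. Both bounds also hold at the weaker levels of access.

With label access, the signs $\sigma_i$ of the sampled states $\psi_{e_i}^{\sigma_i}$ are hidden, since all these states have label zero. The products $\sigma_is_{e_i}$ are independent uniform signs, so each training state forms its own group. Thus $\mathcal I\le n\binom N2\eta^2$. This proves the label-access row, including the impossibility at $N=1$.

### 4. Unknown ensemble

Let $N=1$, and suppose that a state-access rule succeeds with $n$ states. We show that $n^3\gtrsim mK^2/\varepsilon^2$. Fix a small constant $c_1\le1$. If $n>c_1K$, the claim follows from the bound $n^2\gtrsim mK/\varepsilon^2$ just proved. So assume $n\le c_1K$.

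*The random ensemble* — Apply Lemma D1 with $\eta=c_0\min\{1,d/n\}$. Since $n\le d^2$, we can keep $J=\lceil c_0\max\{d,n\}\rceil$ pairs, and then $J\eta\asymp d$. Set

$$\pi=\frac{c_0n}{200J},\qquad\gamma=\frac{C_1n\varepsilon}{J\eta}\asymp\frac{n\varepsilon}d,\qquad C_1=204\cdot128.$$

For small $c_1$ and $\varepsilon_0$, we have $\gamma\le1$ and $\gamma J\le n$.

Each pair is independently a *decoy* with probability $\pi$, and otherwise a *signal*. A decoy has $s_e=0$ and weight $1$. A signal has a uniform sign $s_e$ and weight $\gamma$. The two states of a pair share its weight equally, and each anchor has weight $50n$. Normalize these weights to obtain $\mathcal P$.

By Markov's inequality, with probability $0.99$ there are at most $c_0n/2\le\min\{n,J/2\}$ decoys. The total weight is then at most $102n$, and $\mathbb Eh^2\ge\gamma\eta J/(204n)=128\varepsilon$. Hence $(\mathcal P,H)$ is regular.

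*Poissonization* — Draw a Poisson number of records, with mean equal to the total weight, and give the first $n$ to the rule. The mean is at least $100n$, so there are enough records with probability $0.98$. Since $2/3-0.03>3/5$, Lemma D2 applies to the whole Poisson sample.

*Information bound* — Given $\theta$, the data of different pairs are now independent. A pair occurs $M$ times with probability

$$p_M=\pi\operatorname{Poi}_1(M)+(1-\pi)\operatorname{Poi}_\gamma(M).$$

Given this count, it is a signal with probability $q_M\le\operatorname{Poi}_\gamma(M)/p_M$. Its outcomes then have likelihood ratio $1+q_M(L-1)$. By Eq. (D2), their $\chi^2$ divergence is zero for $M\le1$ and at most $q_M^22^M\eta^2$ otherwise. Also

$$p_Mq_M^2\le\frac{\operatorname{Poi}_\gamma(M)^2}{\pi\operatorname{Poi}_1(M)}\le\frac{3\gamma^{2M}}{\pi M!}.$$

Since $\mathrm{KL}\le\chi^2$,

$$m\lesssim\mathcal I\le\frac{3J\eta^2}\pi\sum_{M\ge2}\frac{(2\gamma^2)^M}{M!}\lesssim\frac{(J\eta)^2\gamma^4}n\asymp\frac{n^3\varepsilon^4}{d^2}\le\frac{n^3\varepsilon^2}{K^2}.$$

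This completes the state-access row.

### 5. Unseen states

It remains to prove the first term of Eq. (2). Let $\ell=\lfloor\min\{m,d\}/2\rfloor$, and take orthonormal states $|j,\pm\rangle$, $j\le\ell$, with labels $\pm1$. For uniform $\theta\in\{\pm1\}^\ell$, the device maps $|j,\pm\rangle$ to the outcome $(j,\pm\theta_j)$. On the orthogonal complement, it returns one of these $2\ell$ outcomes uniformly. The weights $w^*_{j,\pm}=\pm\theta_j$ realize a target that is independent of $\theta$.

With probability $8\varepsilon$, the ensemble gives a uniformly random $|j,\pm\rangle$. Otherwise it gives their uniform mixture, whose outcomes do not depend on $\theta$.

If $n\le\ell/(160\varepsilon)$, then with probability $0.9$ at least half of the indices $j$ are never drawn. Their signs remain uniform given the data, for any $N$. By symmetry, with conditional probability at least $1/2$, half or more of these indices satisfy $\theta_j(\hat w_{j,+}-\hat w_{j,-})\le0$. Each such index contributes at least $8\varepsilon/\ell$ to the error. So $R(\hat w)\ge2\varepsilon$ with probability at least $0.45$.

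Hence $n^*\gtrsim\min\{m,d\}/\varepsilon$, which completes the proof of Theorem 1. ∎

### 6. Haar-random states

We finally prove the lower bound of Theorem 2. Let $k=\lfloor d/2\rfloor$, and use Eq. (D1) with

$$Y=Z\otimes I_k,\qquad H=t\sum_{i,j}B_{ij}X_{ij},\qquad X_{ij}=|0,i\rangle\langle1,j|+|1,j\rangle\langle0,i|,$$

where $B$ is uniform on $\mathcal B_k$.

For traceless $X,X'$, Haar states satisfy

$$\mathbb E\,\langle X,\rho\rangle\langle X',\rho\rangle=\frac{\langle X,X'\rangle}{d(d+1)}.$$

Thus $1,z,h$ are orthogonal, $\mathbb Ez^2\ge1/(2d)$, and $\mathbb Eh^2\asymp t^2$. Choose $t$ so that $\mathbb Eh^2=128\varepsilon$. For $\varepsilon\le c/d$, the pair is regular and $\|H\|_{\rm op}\le tC_0\sqrt k\le1$.

For two matrices $B,B'$, the likelihood ratios of one record have inner product $1+\mathbb E_\rho[\omega hh']$ under $\mathbb Q$, where

$$\omega=\frac12+\frac1{8-2z^2}\le1.$$

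Taking $B=B'$ and using convexity of the relative entropy gives $\mathcal I\le128n\varepsilon$. Averaging instead over independent $B,B'$ gives

$$\mathcal I\le\ln\mathbb E_{B,B'}\exp\Big(n\sum_{i,j}B_{ij}c_{ij}\Big),\qquad c_{ij}=t\,\mathbb E_\rho[\omega h'\langle X_{ij},\rho\rangle].$$

The functions $\langle X_{ij},\rho\rangle$ are orthogonal, with second moment $2/[d(d+1)]$. Bessel's inequality therefore gives $v:=n^2\sum c_{ij}^2\lesssim n^2\varepsilon^2/d^2$ for every $B'$.

The set $\mathcal B_k$ is symmetric under $B\to-B$, so the exponential can be replaced by $\cosh$. Because $\mathcal B_k$ contains more than half of all sign matrices and $\cosh-1\ge0$, the average over $B$ is at most $1+2(e^{v/2}-1)\le e^v$. Hence

$$\mathcal I\lesssim\min\{n\varepsilon,\ n^2\varepsilon^2/d^2\}.$$

Lemma D2 now yields $n\gtrsim(m+d\sqrt m)/\varepsilon$. ∎
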